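# A dichotomy for the Solodov–Svaiter half-spaces of a proper cocompact Hadamard space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Solodov–Svaiter type proximal point algorithm on a Hadamard space assumes that the half-spaces defined by tangent spaces are convex. We measure the failure of this assumption at scale $R$ by a defect $\nu(R)$, which is at most $R/2$ in every Hadamard space. For a proper Hadamard space with cocompact isometry group, we prove that only two behaviours occur. Either the space has isolated flats and $\nu(R)=O(\sqrt R)$, or $\nu(R)/R$ tends to the maximal value $1/2$. The exponent is sharp, and cocompactness cannot be omitted. The proof rests on an asymptotic form of Wise's flat triplane theorem, which we establish for such spaces in every dimension.

2020 *Mathematics subject classification.* 53C23, 20F67, 52A41.
*Key words and phrases.* Hadamard space, projection method, half-space, isolated flats, triplane.

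## 1 Introduction

A projection method looks for a minimiser of a convex function by repeatedly discarding a region which cannot contain one. Solodov and Svaiter [14] used two half-spaces at each step to obtain strong convergence in a Hilbert space. Sudo [15] transferred their method to a Hadamard space $H$ by means of the *half-spaces*

$$S(x,y)=\{z\in H\mid g_x(\log_x z,\log_x y)\le 0\},$$

where $g_x$ is the scalar product of the tangent space at $x$.

**Theorem 1.1** (Sudo [15]). *Suppose that all the sets $S(x,y)$ in a Hadamard space $H$ are convex. Let $f$ be a proper lower semicontinuous convex function on $H$ having a minimiser, let $R_{rf}$ be its resolvent, and let $\inf_n r_n>0$. Starting from $x_1=u\in H$, put*

$$y_n=R_{r_nf}x_n,\qquad x_{n+1}=P_{S(y_n,x_n)\cap S(x_n,u)}\,u,$$

*where $P$ denotes the metric projection. Then $\{x_n\}$ converges to the minimiser of $f$ nearest to $u$.*

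The convexity hypothesis is the only restriction on the space, and it recurs in other recent work [3, 12]. It is a form of property (N) of Espínola and Fernández-León [5]. It holds in trees and in constant curvature [6], and it fails in $\mathbb H^2\times\mathbb R$ [3]. On a Hadamard manifold of dimension at least three it forces constant curvature, by Cartan's axiom of planes; see [11] for related rigidity results.

Thus an arbitrarily small change of metric can destroy the hypothesis. This leaves open whether it survives approximately, and in which spaces. We answer this question at large scales for spaces which are proper and have a cocompact isometry group. They include symmetric spaces of noncompact type and the universal covers of all compact nonpositively curved manifolds and complexes.

The sets $S(x,y)$ and $S(y,x)$ are separated by a slab of width $d(x,y)$, similar to the curtains of [13]. We define the *convexity defect* as the largest width of a slab which a geodesic can cross and then cross back:

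$$\nu(R)=\sup\{d(x,y)\mid [a,b]\cap S(y,x)\ne\emptyset\ \text{ for some } a,b\in S(x,y)\cap B(x,R)\}.$$

The hypothesis of Theorem 1.1 says exactly that $\nu\equiv0$. We show that $\nu(R)\le R/2$ in every Hadamard space. Our main result, Theorem 4.5, is the following dichotomy for a proper cocompact Hadamard space $H$:

- if $H$ has isolated flats, then $\nu(R)=O(\sqrt R)$;
- otherwise, $\nu(R)/R\to1/2$ as $R\to\infty$.

So the half-spaces are either asymptotically convex, or asymptotically as far from convex as nonpositive curvature permits. If a group acts properly and cocompactly on $H$, the first case occurs precisely when the group is hyperbolic relative to virtually abelian subgroups. In contrast to the exact hypothesis, the asymptotic one therefore depends only on the group. We also treat the half-spaces bounded by bisectors, which are used in shrinking projection methods [9]. Our results concern the geometric hypothesis; we make no claim about convergence of the iteration when $\nu\not\equiv0$.

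The main step is Theorem 3.6. A *triplane* is the union of three Euclidean half-planes along their boundary line. Wise proved that a proper cocompact piecewise Euclidean CAT(0) 2-complex has isolated flats if and only if it contains no triplane; see [7]. This statement fails in dimension three, as $\mathbb H^2\times\mathbb R$ shows. We prove that it becomes true for all proper cocompact Hadamard spaces if the three half-planes are only required to be opposite at infinity.

The closest earlier work is that of Hruska and Kleiner [8]. For spaces with a proper cocompact group action, they characterise isolated flats by the Tits boundary, by parallel sets and by relative hyperbolicity. Our limit arguments are of the kind used there, and Lemmas 3.5 and 4.3 are essentially known from their work. Lemmas 3.1 and 3.2 adapt the theory of contracting geodesics [1, 4]. We include proofs of all of these. The new point in Theorem 3.6 is that failure of isolation produces three half-planes at mutual angle exactly $\pi$ at infinity. This is what gives the constant $1/2$.

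## 2 Preliminaries

Let $(H,d)$ be a Hadamard space. We write $[x,y]$ for a geodesic segment, $B(x,r)$ for a closed ball and $N_r(F)$ for a closed neighbourhood. We use freely the convexity of the metric and the nonexpansiveness of the projection $P_F$ onto a nonempty closed convex set $F$. When $F$ is understood, we put $\bar p=P_Fp$.

Let $A_x(y,z)$ be the Alexandrov angle, and abbreviate

$$g_x(y,z)=g_x(\log_xy,\log_xz)=d(x,y)\,d(x,z)\cos A_x(y,z).$$

Angle comparison gives $2g_x(y,z)\ge d(x,y)^2+d(x,z)^2-d(y,z)^2$. Adding the same inequality with $x$ and $y$ exchanged, we obtain

$$g_x(y,z)+g_y(x,z)\ge d(x,y)^2. \tag{2.1}$$

By the first variation formula [15, Theorem 2.2],

$$z\in S(x,y)\iff P_{[x,y]}z=x\iff d(z,\cdot)\text{ is nondecreasing along }[x,y]. \tag{2.2}$$

In particular, $S(x,y)$ and $S(y,x)$ are disjoint when $x\ne y$. If $m\notin S(x,y)$ and $y'=P_{[x,y]}m$, then $y'\neq x$, $S(x,y')=S(x,y)$ and $m\in S(y',x)$. Hence $\nu\equiv0$ if and only if all half-spaces are convex.

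We denote the ideal boundary by $\partial H$, and its angular metric, which takes values in $[0,\pi]$, by $\angle$.

**Theorem 2.1** (see Bridson–Haefliger [2, II.2.11, II.9.2, II.9.3, II.9.8, II.9.16]). *The following hold in a Hadamard space.*

1. *A quadrilateral whose four angles are at least $\pi/2$ spans a flat rectangle.*
2. *If $r,c$ are rays from one point to $\xi,\eta\in\partial H$, then $d(r(t),c(t))/t\to2\sin(\angle(\xi,\eta)/2)$, and $A_{r(t)}(\xi,\eta)$ is nondecreasing with limit $\angle(\xi,\eta)$.*
3. *The angle $A_p(\xi,\eta)$ is upper semicontinuous in $(p,\xi,\eta)$, where $\xi,\eta$ may be ordinary or ideal points distinct from $p$.*
4. *If $p\ne q$, $\eta\in\partial H$ and $A_p(q,\eta)+A_q(p,\eta)\ge\pi$, then equality holds and $p,q,\eta$ span a flat half-strip with these angles.*
5. *If $p_n\to\xi\in\partial H$ and $q_n\to\eta\in\partial H$, then $\angle(\xi,\eta)$ is at most the lower limit of the comparison angles between $p_n$ and $q_n$ at a fixed point.*

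A *flat* is a subset isometric to $\mathbb R^k$ with $k\ge2$. Let $E\subset H$ be a line or a flat, of dimension $j$. The copies of $\mathbb R^j$ at finite Hausdorff distance from $E$ form a closed convex subset $\mathbb R^j\times Z$, in which they are the fibres $\mathbb R^j\times\{z\}$. This is the *parallel set* of $E$; see [2, II.2.14] and [10, Section 2.3].

The space $H$ is *proper* if closed balls are compact, and *cocompact* if the images of some compact set under isometries cover $H$. In such a space, given a sequence of configurations with base points $p_n$, we can move the $p_n$ into a compact set by isometries. After passing to a subsequence, points converge in $H\cup\partial H$, and closed convex sets and isometric embeddings at bounded distance from $p_n$ converge on bounded sets. We call this *recentring at $p_n$*. Geodesics and metric projections pass to such limits.

In a proper cocompact space the dimensions of flats are bounded, since unit balls satisfy a uniform packing bound. We call a flat *maximal* if it lies in no bounded neighbourhood of a flat of larger dimension. Every flat then lies in a bounded neighbourhood of a maximal one.

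We say that $H$ has *isolated flats* if there is a family $\mathcal F$ of flats, possibly empty, with the following properties:

- (I1) there is $D$ such that every flat lies in $N_D(F)$ for some $F\in\mathcal F$;
- (I2) for each $r$ there is $\rho(r)$ such that $\operatorname{diam}(N_r(F)\cap N_r(F'))\le\rho(r)$ for distinct $F,F'\in\mathcal F$.

Theorem 3.6 will show that, in a proper cocompact space, $\mathcal F$ can be chosen invariant under all isometries. The next result is used only in Corollary 4.6.

**Theorem 2.2** (Hruska–Kleiner [8]). *Let a group $\Gamma$ act properly and cocompactly by isometries on a proper Hadamard space $H$. Then $H$ has isolated flats if and only if $\Gamma$ is hyperbolic relative to a collection of virtually abelian subgroups of rank at least two.*

Here the collection may be empty or may consist of $\Gamma$ itself.

## 3 Flat triplane theorem in arbitrary dimension

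An *asymptotic triplane* in $H$ is a closed convex subset isometric to $\mathbb R\times Z$, where $Z$ contains three rays $c_1,c_2,c_3$ from one point such that

$$\lim_{t\to\infty}\frac{d(c_i(t),c_j(t))}{t}=2\qquad(i\ne j).$$

In this section, we show that asymptotic triplanes are the only obstruction to isolated flats in a proper cocompact space.

We call a nonempty closed convex set $F$ *$C$-gated* if $d(\bar p,[p,q])\le C$ for all $p\in H$ and $q\in F$. This property passes to limits, and it implies

$$d(p,F)+d(\bar p,q)-2C\le d(p,q)\le d(p,F)+d(\bar p,q)\qquad(p\in H,\ q\in F). \tag{3.1}$$

**Lemma 3.1.** *Let $F$ be a $C$-gated subset of a Hadamard space $H$.*

1. *If $\xi\in\partial F$, $\eta\in\partial H$ and $\angle(\xi,\eta)<\pi$, then $\eta\in\partial F$.*
2. *A line with both ends in $\partial F$ lies in $N_C(F)$.*
3. *If $m\in[a,b]$, then $d(\bar m,[\bar a,\bar b])\le15C$.*

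*Proof.* (1) Suppose that $\eta\notin\partial F$, and let $r,c$ be the rays from a point $o\in F$ to $\xi,\eta$. The convex function $d(c(t),F)$ vanishes at $0$ but not identically, so it exceeds $C$ for all $t$ beyond some $T$. The segment $[c(t),o]$ passes within $C$ of $P_Fc(t)$, and hence $d(P_Fc(t),o)\le T+C$. Now (3.1) gives $d(c(t),r(t))\ge2t-2T-4C$. Thus $\angle(\xi,\eta)=\pi$.

(2) The distance to $F$ is bounded and convex along the line, hence constant. Let $p$ be a point of the line, and let $q\in F$ tend to one of its ends. The segments $[p,q]$ pass within $C$ of $\bar p$ and converge to a subray of the line. So the constant is at most $C$.

(3) We first show that if $z\in[a,b]$ and $h=d(z,F)>7C$, then $\bar z$ is within $8C$ of $\bar a$ or $\bar b$. We may assume that $z\ne a,b$ and, by symmetry, that $A_z(a,\bar z)\ge\pi/2$. Choose $u\in[a,\bar z]$ with $d(u,\bar a)\le C$, and put $\alpha=d(u,\bar z)$. The comparison triangle of $a,z,\bar z$ has angle at most $\pi/2$ at $\bar z$. Together with (3.1), this gives

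$$\sqrt{\alpha^2+h^2}\ge d(u,z)\ge d(\bar a,z)-C\ge h+d(\bar z,\bar a)-3C\ge h+\alpha-4C.$$

The left side is at most $\alpha+h-(2-\sqrt2)\min\{\alpha,h\}$, so $\min\{\alpha,h\}\le7C$. Hence $\alpha\le7C$ and $d(\bar z,\bar a)\le8C$.

This settles the case $d(m,F)>7C$. Otherwise $m$ lies in the segment $[a',b']=[a,b]\cap N_{7C}(F)$. Each of $a',b'$ is an endpoint of $[a,b]$ or a limit of points $z$ as above, and so is within $15C$ of $\{\bar a,\bar b\}$. By convexity, $d(m,[\bar a,\bar b])\le15C$. Applying $P_F$ finishes the proof. $\square$

A set which is far from being gated supports an almost flat square orthogonal to it.

**Lemma 3.2.** *For $\ell>0$ and $0<\kappa\le1/2$ there is $C$ with the following property. If a nonempty closed convex subset $F$ of a Hadamard space is not $C$-gated, then there are geodesics $c,c'$ defined on $[0,\ell]$ such that*

$$d(c(t),F)=d(c'(t),F)=t,\qquad d(c(0),c'(0))=\ell,\qquad d(c(\ell),c'(\ell))\le(1+2\kappa)\ell.$$

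*Proof.* Put $M=2+1/\kappa$, $T=2M\ell/\kappa$ and $C=2T+4\ell$. We first show that $F$ is $C$-gated if

$$d(u,v)\le\kappa\, d(u,F)\ \Longrightarrow\ d(\bar u,\bar v)<\ell. \tag{3.2}$$

Let $p$ be any point and $q\in F$. We may assume that $d(p,F)>T$. Let $z$ be the first point of $[p,q]$ with $d(z,F)=T$, and put $\delta=d(z,\bar p)$. Let $z'\in[z,p]$ be at distance $\min\{M\delta,d(z,p)\}$ from $z$.

We claim that $d(\bar z',\bar p)<\ell$. This is clear if $z'=p$. Otherwise, convexity gives $p'\in[\bar p,p]$ with $d(z',p')\le\delta$. Then $P_Fp'=\bar p$ and $d(p',F)\ge(M-2)\delta=\delta/\kappa$, so (3.2) proves the claim.

Next, divide $[z,z']$ into at most $1+M\delta/(\kappa T)$ pieces of length at most $\kappa T$. Applying (3.2) to each piece, we get $d(\bar z,\bar z')\le\ell+\delta/2$. Therefore $\delta\le T+2\ell+\delta/2$, that is, $\delta\le C$. Thus $F$ is $C$-gated.

Consequently, under our hypothesis, (3.2) fails for some $u,v$. Moving $v$ towards $u$, we may assume that $d(\bar u,\bar v)=\ell$. Put $h=d(u,F)$ and $h'=d(v,F)$. Then $h\ge\ell/\kappa\ge2\ell$ and $|h-h'|\le\kappa h$, so $h'\ge\ell$. Let $c,c'$ be the geodesics from $\bar u$ to $u$ and from $\bar v$ to $v$. For $\lambda=\ell/h$ we have

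$$d(c(\ell),c'(\lambda h'))\le(1-\lambda)\ell+\lambda\kappa h\le(1+\kappa)\ell,\qquad |\lambda h'-\ell|\le\kappa\ell.$$

The restrictions of $c,c'$ to $[0,\ell]$ have the required properties. $\square$

In the rest of this section, $H$ is proper and cocompact. A *$j$-fin* of a flat $F$ is an isometric embedding $\varphi\colon\mathbb R^j\times[0,\infty[\,\to H$ such that $d(\varphi(v,t),F)=t$ for all $v,t$. The next lemma is the key step: in the absence of asymptotic triplanes, the dimension of a fin can be raised until its boundary fills the flat.

**Lemma 3.3.** *Suppose that $H$ has no asymptotic triplane. Let $\mathcal A$ be a family of $k$-dimensional flats which is closed under isometries of $H$ and under limits. If there is no $C$ for which all members of $\mathcal A$ are $C$-gated, then some member of $\mathcal A$ has a $k$-fin.*

*Proof.* For $0\le j<k$, consider the following statement.

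$(*_j)$ For every $C$ there are a closed convex subset $\mathbb R^j\times Z$ of $H$ and a closed convex set $F^0\subset Z$ such that $\mathbb R^j\times F^0\in\mathcal A$ and $F^0$ is not $C$-gated in $Z$.

The hypothesis gives $(*_0)$, with $Z=H$. The lemma follows by alternating the two steps below.

*Step 1: $(*_j)$ implies that a member of $\mathcal A$ has a $(j+1)$-fin.* Fix $\ell$. Apply Lemma 3.2 in the spaces $Z$ with $\kappa\to0$, and recentre at $(0,c(0))$. In the limit we obtain a product $\mathbb R^j\times Z$, a member $\mathbb R^j\times F^0$ of $\mathcal A$, and geodesics $c,c'$ in $Z$ satisfying the conclusion of Lemma 3.2 with $\kappa=0$.

The projection onto $F^0$ maps $c$ to $c(0)$ and $c'$ to $c'(0)$. Hence $d(c(t),c'(t'))\ge\ell$ for all $t,t'$, with equality for $t=t'=0$ and for $t=t'=\ell$. By (2.2), all four angles of the quadrilateral $c(0),c'(0),c'(\ell),c(\ell)$ are at least $\pi/2$. It therefore spans a flat square

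$$\Phi\colon[-\ell/2,\ell/2]\times[0,\ell]\to Z$$

with vertical sides $c$ and $c'$.

For fixed $t$, the path $P_{F^0}\Phi(\cdot,t)$ is 1-Lipschitz, is defined on an interval of length $\ell$, and joins $c(0)$ to $c'(0)$. It must be the geodesic $\Phi(\cdot,0)$. Thus $d(\Phi(s,t),F^0)=t$. Now take the product with $\mathbb R^j$, recentre at $(0,\Phi(0,0))$, and let $\ell\to\infty$. The limit is a $(j+1)$-fin of a member of $\mathcal A$.

*Step 2: if $1\le j<k$ and $F\in\mathcal A$ has a $j$-fin $\varphi$, then $(*_j)$ holds.* Let $\mathbb R^j\times Z$ be the parallel set of $\varphi(\mathbb R^j\times\{0\})$. It contains $F$ as $\mathbb R^j\times F^0$, with $F^0$ isometric to $\mathbb R^{k-j}$. It contains the fin as $\mathbb R^j\times c$, where $c$ is a ray with $d(c(t),F^0)=t$.

Suppose that $F^0$ is $C$-gated in $Z$ for some $C$. Choose a line in $F^0$ through $c(0)$. By Lemma 3.1(1), applied in $Z$, the point $c(\infty)$ makes the angle $\pi$ with both ends of this line. The ray $c$ and the two halves of the line then make $\mathbb R\times Z\subset\mathbb R^j\times Z$ an asymptotic triplane. This is a contradiction. $\square$

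**Lemma 3.4.** *For all $C,r\ge0$ there is $L$ with the following property. If $E$ is a $C$-gated flat and $F$ is a flat with $\operatorname{diam}(F\cap N_r(E))>L$, then $F\subset N_C(E)$.*

*Proof.* We may assume that $r>C$. Suppose first that $F\cap N_r(E)$ contains a ray. Then $\partial F$ meets $\partial E$. Since $\partial F$ is a round sphere of positive dimension, Lemma 3.1(1) gives $\partial F\subset\partial E$, and Lemma 3.1(2) gives $F\subset N_C(E)$.

If the lemma is false, there are $E_n,F_n$ with $\operatorname{diam}(F_n\cap N_r(E_n))>2n$ and $F_n\not\subset N_C(E_n)$. By the first paragraph, $F_n\not\subset N_r(E_n)$. So there is $p_n\in F_n$ with $d(p_n,E_n)=r$. The convex set $F_n\cap N_r(E_n)$ contains a segment of length $n$ starting at $p_n$.

Recentring at $p_n$, we obtain a $C$-gated flat $E$, a flat $F$, a ray in $F\cap N_r(E)$, and a point $p\in F$ with $d(p,E)=r>C$. This contradicts the first paragraph. $\square$

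**Lemma 3.5.** *Suppose that $H$ has isolated flats, with data $\mathcal F,D,\rho$.*

1. *Let $Y$ be a nonempty convex set and $r>0$. Suppose that for each $y\in Y$ there is $F_y\in\mathcal F$ with $Y\cap B(y,\rho(r)+2)\subset N_r(F_y)$. Then $Y\subset N_r(F)$ for a single $F\in\mathcal F$.*
2. *Every flat half-plane lies in a bounded neighbourhood of a member of $\mathcal F$.*

*Proof.* (1) We may assume that $Y$ is contained in none of these balls. If $y,y'\in Y$ and $d(y,y')\le1$, then $Y\cap B(y,\rho(r)+1)$ has diameter greater than $\rho(r)$ and lies in $N_r(F_y)\cap N_r(F_{y'})$. By (I2), $F_y=F_{y'}$. Since $Y$ is connected, $F_y$ does not depend on $y$.

(2) Recentre the half-plane at points whose distance from its boundary tends to infinity. Every limit is a flat. By (I1), the hypothesis of (1) with $r=D+1$ therefore holds for the sub-half-plane of points sufficiently far from the boundary. $\square$

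We can now prove the triplane theorem.

**Theorem 3.6.** *For a proper cocompact Hadamard space $H$, the following are equivalent:*

1. *$H$ has isolated flats;*
2. *$H$ contains no asymptotic triplane;*
3. *there is $C$ such that every maximal flat is $C$-gated.*

*In this case, $\mathcal F$ can be chosen to consist of $C$-gated flats and to be invariant under all isometries.*

*Proof.* (1)$\Rightarrow$(2). Suppose that there is an asymptotic triplane. By Lemma 3.5(2), each half-plane $\mathbb R\times c_i$ lies in a bounded neighbourhood of a member of $\mathcal F$. The three half-planes share a line, so by (I2) this member $F$ is the same for all of them. The three points $P_F(0,c_i(t))$ lie in a Euclidean ball of radius $t$ and have mutual distances $2t-o(t)$. This is impossible for large $t$.

(2)$\Rightarrow$(3). Let $\mathcal A_k$ be the family of maximal flats of dimension $k$. It is invariant under isometries, and it is empty for large $k$. We use downward induction on $k\ge2$. Assume that all maximal flats of dimension greater than $k$ are $C$-gated.

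The family $\mathcal A_k$ is closed under limits. Indeed, suppose that $F_n\in\mathcal A_k$ converge to a flat $F$ which is not maximal. Then $F\subset N_r(E)$ for some $r$ and some maximal flat $E$ of larger dimension. The diameter of $F_n\cap N_{r+1}(E)$ tends to infinity. Lemma 3.4 gives $F_n\subset N_C(E)$ for large $n$, contrary to maximality.

Suppose that the members of $\mathcal A_k$ are not uniformly gated. By Lemma 3.3, some $F\in\mathcal A_k$ has a $k$-fin $\varphi$. The flats $\varphi(\mathbb R^k\times\{n\})$ are at finite Hausdorff distance from $F$, so they belong to $\mathcal A_k$. Recentring at $\varphi(0,n)$ gives a member of $\mathcal A_k$ contained in a flat of dimension $k+1$. This contradiction completes the induction.

(3)$\Rightarrow$(1). The parallel set of a maximal flat $F$ has the form $F\times Z$, and $Z$ is bounded by Lemma 3.1(2). Select the fibre over the circumcentre of $Z$. The selected flats form an invariant family $\mathcal F$ of maximal flats, with one member in each class of finite Hausdorff distance.

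Every flat lies in a bounded neighbourhood of a member of $\mathcal F$, and hence in its $C$-neighbourhood by Lemma 3.1(2). This is (I1). If $F,F'\in\mathcal F$ and the diameter of $N_r(F)\cap N_r(F')$ is large enough in terms of $r$, then Lemma 3.4, applied with $2r$, gives $F\subset N_C(F')$ and $F'\subset N_C(F)$. Thus $F=F'$, which proves (I2). $\square$

If $H$ is a 2-complex, the factor $Z$ of an asymptotic triplane is a tree, and the ends of the three rays span a tripod. So Theorem 3.6 contains Wise's theorem.

## 4 Convexity defect of the Solodov–Svaiter half-spaces

In this section, we prove the dichotomy. We call $(x,y,a,b,m)$ an *$R$-configuration* if

$$a,b\in S(x,y)\cap B(x,R),\qquad m\in[a,b]\cap S(y,x).$$

Thus $\nu(R)$ is the supremum of $d(x,y)$ over all $R$-configurations. We begin with the universal bound.

**Theorem 4.1.** *In every Hadamard space, $\nu(R)\le R/2$ for all $R>0$.*

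*Proof.* Take an $R$-configuration with $s=d(x,y)>0$. Since $m\notin S(x,y)$, we have $m\ne x,a,b$. Put $q=d(x,m)$ and $\theta=A_x(y,m)$. Since $g_y(x,m)\le0$, inequality (2.1) gives $s\le q\cos\theta$. In particular, $\theta<\pi/2$.

As $m$ is an interior point of $[a,b]$, we may assume that $A_m(x,a)\ge\pi/2$. Then (2.1) gives $q^2\le g_x(m,a)$, so $a\ne x$. Moreover,

$$A_x(m,a)\ge A_x(y,a)-\theta\ge\pi/2-\theta.$$

Hence $q\le R\sin\theta$, and $s\le R\sin\theta\cos\theta\le R/2$. $\square$

**Lemma 4.2.** *If a Hadamard space contains an asymptotic triplane, then $\nu(R)/R\to1/2$ as $R\to\infty$.*

*Proof.* Let $o$ be the origin of the rays $c_i$. In $\mathbb R\times Z$, put

$$a=(t,c_1(t)),\qquad b=(t,c_2(t)),\qquad \gamma(\lambda)=(\lambda t,c_3(\lambda t))\quad(0\le\lambda\le1).$$

The segment $\gamma$ has length $\sqrt2\,t$, and $a,b$ are at distance $\sqrt2\,t$ from $\gamma(0)$. The midpoint of $[a,b]$ is $m=(t,z)$, where

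$$d(z,o)^2\le t^2-\tfrac14d(c_1(t),c_2(t))^2=o(t^2).$$

By the triangle inequality, $d(c_i(t),c_3(\lambda t))=(1+\lambda)t-o(t)$ for $i=1,2$, uniformly in $\lambda$. Consequently, as $t\to\infty$, we have uniformly in $\lambda$

$$\frac{d(a,\gamma(\lambda))^2}{t^2},\ \frac{d(b,\gamma(\lambda))^2}{t^2}\to(1-\lambda)^2+(1+\lambda)^2,\qquad \frac{d(m,\gamma(\lambda))^2}{t^2}\to(1-\lambda)^2+\lambda^2.$$

So the parameters of the projections of $a$ and $b$ onto $\gamma$ tend to $0$, and that of $m$ tends to $1/2$.

Let $x$ be the later of the projections of $a$ and $b$, and let $y$ be the projection of $m$. By (2.2), for large $t$ these five points form a $(\sqrt2\,t+o(t))$-configuration with $d(x,y)=\sqrt2\,t/2+o(t)$. Since $\nu$ is nondecreasing, $\liminf\nu(R)/R\ge1/2$. Theorem 4.1 gives the opposite bound. $\square$

In the next two lemmas, $H$ is proper and cocompact and has isolated flats. We fix an invariant family $\mathcal F$ of $C$-gated flats as in Theorem 3.6, and put $L=\rho(C+1)+2$.

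**Lemma 4.3.** *If $\xi,\eta\in\partial H$ and $0<\angle(\xi,\eta)<\pi$, then $\xi\in\partial F$ for some $F\in\mathcal F$.*

*Proof.* Put $\theta=\angle(\xi,\eta)$, and let $r$ be a ray to $\xi$. For any sequence $t_n\to\infty$, recentring at $r(t_n)$ gives a limit line $\sigma$ and a limit $\eta'$ of $\eta$. We have $A_{r(t)}(\xi,\eta)\to\theta$ and $A_{r(t)}(r(0),\eta)\ge\pi-\theta$. By upper semicontinuity, for every $s$,

$$A_{\sigma(s)}(\sigma(\infty),\eta')\ge\theta,\qquad A_{\sigma(s)}(\sigma(-\infty),\eta')\ge\pi-\theta.$$

By Theorem 2.1(4), any two points of $\sigma$ span with $\eta'$ a flat half-strip with angles $\theta$ and $\pi-\theta$. The union of these half-strips is a flat half-plane bounded by $\sigma$. By Lemmas 3.5(2) and 3.1(2), $\sigma$ lies in the $C$-neighbourhood of a member of $\mathcal F$.

Since $\{t_n\}$ was arbitrary and $\mathcal F$ is invariant, for every large $t$ the segment $r([t-L,t+L])$ lies in the $(C+1)$-neighbourhood of a member of $\mathcal F$. By Lemma 3.5(1), a subray of $r$ lies in $N_{C+1}(F)$ for one $F\in\mathcal F$. $\square$

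**Lemma 4.4.** *There is $C_1$ with the following property. Let $a\in S(x,y)$, $m\in S(y,x)$ and $w\in[x,y]$. If the distances from $w$ to $x$, to $y$ and to $[a,m]$ all exceed $C_1$, then $[x,y]\cap B(w,L)\subset N_{C+1}(F)$ for some $F\in\mathcal F$.*

*Proof.* Otherwise there are counterexamples $x_n,y_n,a_n,m_n,w_n$ for which the three distances tend to infinity. Let $z_n$ be the projection of $w_n$ onto $[a_n,m_n]$, and recentre at $w_n$. The points

$$x_n,\ a_n,\ z_n,\ m_n,\ y_n$$

converge to ideal points $\xi_1,\dots,\xi_5$, and $[x_n,y_n]$ converges to a line $\sigma$ from $\xi_1$ to $\xi_5$.

Two consecutive points in this list either coincide, or form with $w_n$ a triangle having an angle of at least $\pi/2$ at $x_n$, $z_n$ or $y_n$. In both cases their comparison angle at $w_n$ is at most $\pi/2$. Replacing $w_n$ by its limit changes these comparison angles by $o(1)$. So Theorem 2.1(5) gives $\angle(\xi_i,\xi_{i+1})\le\pi/2$ for $i=1,\dots,4$.

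Since $\xi_1\ne\xi_5$, Lemma 4.3 shows that some $\xi_i$ belongs to $\partial F$ with $F\in\mathcal F$. By Lemma 3.1(1), all of them do. By Lemma 3.1(2), $\sigma\subset N_C(F)$. Thus the conclusion holds for large $n$, which is a contradiction. $\square$

We are ready for the main theorem.

**Theorem 4.5.** *Let $H$ be a proper cocompact Hadamard space.*

1. *If $H$ has isolated flats, then there is $K$ such that $\nu(R)\le K\sqrt R$ for all $R>0$.*
2. *If $H$ does not have isolated flats, then $\lim_{R\to\infty}\nu(R)/R=1/2$.*

*In particular, if $\liminf_{R\to\infty}\nu(R)/R<1/2$, then $H$ has isolated flats and $\nu(R)=O(\sqrt R)$.*

*Proof.* Part (2) follows from Theorem 3.6 and Lemma 4.2.

For (1), take an $R$-configuration with $s=d(x,y)>3C_1$, and let $[x',y']$ be the middle third of $[x,y]$. We first show that $[x',y']$ lies near a single flat.

Let $w\in[x',y']$. Since $P_{[x,y]}m=y$, we have $d(m,w)\ge d(y,w)>C_1$. The ball $B(w,C_1)$ is convex and does not contain $m$, so it misses $[a,m]$ or $[b,m]$. Thus Lemma 4.4 applies at $w$, with $a$ or with $b$. By Lemma 3.5(1), there is $F\in\mathcal F$ such that

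$$[x',y']\subset N_{C+1}(F).$$

We now project the configuration onto the Euclidean space $F$. The segment $I=[\bar x',\bar y']$ has length $\ell\ge s/3-2(C+1)$. Define

$$\tau\colon F\to[0,\ell],\qquad \tau(p)=d(\bar x',P_Ip).$$

This function is a truncation of an affine function. It is therefore monotone along segments, and it is 1-Lipschitz.

Put $e=P_I\bar a$. By convexity, there is $w\in[x',y']$ with $d(e,w)\le C+1$. By (2.2), $d(a,x')\le d(a,w)$, and hence $d(a,\bar x')\le d(a,e)+2(C+1)$. Using (3.1), we obtain

$$0\le d(\bar a,\bar x')-d(\bar a,e)\le C_2,\qquad\text{where } C_2=4C+2.$$

Also, $d(\bar a,\bar x')\le d(a,x')\le R+s\le2R$ by Theorem 4.1. Therefore

$$\tau(\bar a)^2\le d(\bar a,\bar x')^2-d(\bar a,e)^2\le4C_2R.$$

The same bound holds for $\tau(\bar b)$.

The function $d(m,\cdot)$ is nonincreasing along $[x,y]$, and $d(m,y')\le d(m,x)\le R$. The same argument with the ends of $I$ exchanged gives $(\ell-\tau(\bar m))^2\le4C_2R$. Finally, Lemma 3.1(3) gives

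$$\tau(\bar m)\le\max\{\tau(\bar a),\tau(\bar b)\}+15C.$$

Together these show that $\ell\le4\sqrt{C_2R}+15C$. Hence

$$\nu(R)\le\max\{3C_1,\ 12\sqrt{C_2R}+51C+6\}.$$

This proves (1) for $R\ge1$. For $R<1$, it follows from Theorem 4.1. $\square$

For instance, the limit is $1/2$ in every symmetric space of noncompact type and rank at least two. The same holds for the positive definite matrices of size at least two with the affine-invariant metric. Indeed, each of these spaces contains the product of a line and a hyperbolic plane. Combining Theorems 2.2 and 4.5, we obtain an algebraic criterion.

**Corollary 4.6.** *Let a group $\Gamma$ act properly and cocompactly by isometries on a proper Hadamard space. Then $\lim_{R\to\infty}\nu(R)/R$ exists and depends only on $\Gamma$. It equals $0$ if $\Gamma$ is hyperbolic relative to a collection of virtually abelian subgroups of rank at least two, and it equals $1/2$ otherwise.*

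Shrinking projection methods use the sets $\{z\mid d(z,x)\le d(z,y)\}$ in place of $S(x,y)$. To measure their failure of convexity, let $\beta(R)$ be the supremum of $d(m,x)-d(m,y)$ over all $x\in H$, $y,a,b\in B(x,R)$ and $m\in[a,b]$ such that $d(a,x)\le d(a,y)$ and $d(b,x)\le d(b,y)$. These sets are asymptotically convex in a much smaller class of spaces.

**Corollary 4.7.** *Let $H$ be a proper cocompact Hadamard space. If $H$ is Gromov hyperbolic or lies in a bounded neighbourhood of a flat, then $\beta(R)=o(R)$. Otherwise, $\liminf_{R\to\infty}\beta(R)/R>0$.*

*Proof.* In the first two cases, five-point configurations rescaled by $1/R$ subconverge, as $R\to\infty$, to configurations in a tree or in a Euclidean space. There the sets $\{z\mid d(z,x)\le d(z,y)\}$ are convex. Hence $\beta(R)=o(R)$.

In any Hadamard space, an $R$-configuration satisfies

$$d(x,y)^2\le d(m,x)^2-d(m,y)^2\le2R\,\beta(R).$$

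So if $H$ does not have isolated flats, then $\liminf\beta(R)/R\ge1/8$ by Theorem 4.5.

In the remaining case, $H$ has isolated flats, is not hyperbolic, and lies in no bounded neighbourhood of a flat. By the flat plane theorem [2, III.H.1.5] and Theorem 3.6, it contains a $C$-gated flat $F$. For each $t>0$ there is $y$ with $d(y,F)=t$. Take $m=\bar y$ as the origin of $F$, and put $x=2te_1$, $a=2te_2$ and $b=-2te_2$, where $e_1,e_2$ are orthonormal. For large $t$, inequality (3.1) gives

$$d(a,x)=2\sqrt2\,t\le3t-2C\le d(a,y),$$

and likewise for $b$. Since $d(x,y)\le3t$ and $d(m,x)-d(m,y)=t$, we get $\beta(3t)\ge t$. $\square$

We finish with two examples which show the limits of Theorem 4.5.

**Example 4.8** (the square root is sharp). Let $T$ be the tree obtained from $\mathbb R$ by attaching a unit segment at each integer, and let $H=\mathbb R\times T$. This space is proper and cocompact. It has isolated flats, since it lies within distance $1$ of a plane.

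Let $e$ be the free end of the segment attached at $0$. For $s>0$, put

$$x=(0,0),\qquad y=(s,e),\qquad a=(s,s^2),\qquad b=(s,-s^2).$$

Then $g_x(a,y)=g_x(b,y)=s^2-s^2=0$. The midpoint $(s,0)$ of $[a,b]$ projects to the point of $[x,y]$ at distance $s^2/\sqrt{1+s^2}$ from $x$. Since $d(x,a)=d(x,b)=s\sqrt{1+s^2}$, we obtain $\liminf_{R\to\infty}\nu(R)/\sqrt R\ge1$.

**Example 4.9** (cocompactness is needed). For $0<\varepsilon<\pi$, let $Z_\varepsilon$ be the Euclidean cone of total angle $2\pi+\varepsilon$, with apex $o$. The space $H=\mathbb R\times Z_\varepsilon$ is a proper Hadamard space. By scaling, $\nu(R)=c_\varepsilon R$ for a constant $c_\varepsilon$.

Let $e,u,v\in Z_\varepsilon$ be the unit vectors with angular coordinates $0,\pi,\pi+\varepsilon$. Put $x=(0,o)$ and $y=(1,e)$. The points $(1,u)$ and $(1,v)$ lie in $S(x,y)$, whereas their midpoint $m$ satisfies $g_x(m,y)=1-\cos(\varepsilon/2)>0$. Thus $c_\varepsilon>0$.

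As $\varepsilon\to0$, these spaces admit bi-Lipschitz maps onto $\mathbb R^3$ with constants tending to $1$. By (2.2), after translation the images of $1$-configurations subconverge to $1$-configurations in $\mathbb R^3$, where $x=y$. Hence $c_\varepsilon\to0$. In particular, $0<c_\varepsilon<1/2$ for small $\varepsilon$.
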